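\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\En}{\mathcal{E}}

\begin{document}

\title{Optimizing the Gossip Algorithm with One or Two Contacts per Agent\\ over Classical \& Quantum Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the gossip algorithm with non-uniform clocks, the designer chooses both how often each agent wakes and whom it calls.
We determine, up to constant factors, the worst-case cost of giving up the random choice of partner.
The convergence rate is measured by the spectral gap of the mean gossip operator.
On every connected network of $N$ agents, and for every $0\le k\le N$, there is a design in which at most $k$ agents choose between two neighbors, every other agent always calls the same neighbor, and the gap is within a factor $O(\log^2(2+N/(k+1)))$ of the unrestricted optimum.
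On bounded-degree expanders this factor is unavoidable, and with uniform clocks the loss there is $\Omega(N/(k+1))$.
If every agent may have two contacts, the loss is at most $60$, even when the clock distribution of a suitable optimal design is kept.
The main step shows that a spanning tree with $k$ extra edges retains the optimally weighted algebraic connectivity up to the same squared logarithm, although spectral approximation with so few edges can cost a factor $\Omega(N/(k+1))$.
The results also hold for the mean operator of quantum gossip by swaps.
\end{abstract}

\section{Introduction}

Sensor fields, vehicle teams and computing clusters often have to agree on an average without a coordinator.
The gossip algorithm \cite{Boyd} does this through pairwise exchanges: an agent wakes, calls a random neighbor, and the two average their states.
See \cite{Survey} for a survey.

In \cite{Boyd} all agents wake equally often, and the transition probabilities are optimized.
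Jafarizadeh \cite{Jaf} optimized the clock distribution as well, and showed that the resulting problem is that of the fastest continuous-time consensus.
Up to normalization, its value is Fiedler's absolute algebraic connectivity \cite{Fiedler}, whose dual is an embedding problem \cite{Sun,Goring}.
Can et al.\ \cite{Can} analyzed non-uniform clocks derived from effective resistances.

The non-uniform solutions in \cite[Section~4.4]{Jaf} share a feature.
On the symmetric star and the palm, every agent whose clock runs calls one fixed neighbor.
On the complete-cored star and the lollipop, only agents of the clique make a random choice.
The tuning of the clocks has taken over the role of the transition probabilities.
We ask how far this extends.
If only $k$ of the $N$ agents may choose their partner at random, how much of the optimal spectral gap can the clocks recover on an arbitrary connected network?

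Earlier work gives bounds at the two ends of the range.
Olesker-Taylor and Zanetti \cite{OZ} constructed fast chains on weighted breadth-first trees, with a guarantee in terms of the diameter.
Breadth-first trees and Bourgain's embedding theorem \cite{Bourgain} give a loss $O(\log^2N)$ for $k=0$, and we do not claim this case as new.
For $k\ge1$ one can apply a spectral sparsifier with $N-1+k$ edges to the optimal weights.
The loss is $O((N/k)^2)$ by \cite{BSS}, see also \cite{JS}, and it is $(N/k)\log N$ up to $\log\log N$ factors by \cite{KMST}.
No spectral approximation can improve on the order $N/k$, as we recall in Section~\ref{sec:uniform}.

We prove that the worst-case loss is
\[
\Theta\!\left(\log^2\Big(2+\frac{N}{k+1}\Big)\right),
\]
uniformly in $N$ and $0\le k\le N$, and that two contacts suffice for each of the $k$ agents.
For $k\approx N/\log N$, for instance, the best of the bounds above is $O(\log^2N)$, whereas the true order is $(\log\log N)^2$.
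Non-uniform clocks are essential, since with uniform clocks the loss on bounded-degree expanders is $\Omega(N/(k+1))$.
We also show that if every agent tosses a fair coin between two contacts, a fraction $1/60$ of the optimal gap can be attained on every connected network.
This uses the non-uniqueness of the optimal clock distribution noted in \cite{Jaf}.

The proofs draw on several known ideas.
The two-contact theorem uses the interlacing families of Marcus, Spielman and Srivastava \cite{MSS2,MSS3}.
These have been applied to experimental design in \cite{LWZ} and to restricted invertibility with group constraints in \cite{ChenLiu}.
We add a multivariate lower-barrier estimate that treats all the choices of one agent together and remains effective for two choices.
The main theorem uses the density nets of \cite{CDG}, a Whitney-type extension in the manner of \cite{JLS,LeeNaor}, and the intersection property of consistently chosen shortest paths, as in \cite{CE}.
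The point of our construction is that all averaging and counting take place in balls whose cardinality is polynomial in $N/(k+1)$.
This is why no factor $\log N$ appears.

Gossip over quantum networks was formulated as a symmetrization problem in \cite{MST}.
Its spectral gap equals the classical one \cite{Jaf}, by the theorem of Caputo, Liggett and Richthammer \cite{CLR}, so our bounds apply to it unchanged.

Section~\ref{sec:classical} sets up the classical problem and Section~\ref{sec:quantum} the quantum one.
Section~\ref{sec:opt} states and proves the results, and Section~\ref{sec:conclusion} concludes.

\section{Classical Gossip Algorithm}
\label{sec:classical}

Let $G=(V,E)$ be a connected simple graph with $N\ge2$ vertices.
At each step agent $i$ wakes with probability $P_i$ and calls its neighbor $j$ with probability $P_{ij}$.
Both then replace their states by the average of the two.
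We call the pair $((P_i),(P_{ij}))$ a \emph{design}.
The edge $e=\{i,j\}$ is activated with probability $p_e=P_iP_{ij}+P_jP_{ji}$, and the mean update matrix is
\[
\overline W=I-\tfrac12L(p),\qquad L(p)=\sum_{e=\{i,j\}}p_e\,(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^T .
\]

\subsection*{Clock Distribution \& Contacts}

Every probability vector $p$ on $E$ comes from a design.
Split each $p_{\{i,j\}}$ into nonnegative parts $a_{ij}+a_{ji}$ and put
\begin{equation}\label{eq:split}
P_i=\sum\nolimits_j a_{ij},\qquad P_{ij}=a_{ij}/P_i .
\end{equation}
If $P_i=0$, we set $P_{ij}=1$ for one arbitrary neighbor $j$.
All splittings give the same $\overline W$.

\begin{definition}
A neighbor $j$ is a \emph{contact} of $i$ if $P_{ij}>0$.
An agent is \emph{randomizing} if it has more than one contact.
\end{definition}

The number of agents that may call a given agent is not restricted.

\subsection*{Convergence Rate \& Problem Formulation}

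For a map $F$ into a Euclidean space, a probability measure $\mu$ and edge weights $w\ge0$, write
\[
\Var_\mu F=\frac12\sum_{x,y}\mu(x)\mu(y)\|F(x)-F(y)\|^2,\qquad
\En_w(F)=\sum_{e=\{x,y\}}w_e\|F(x)-F(y)\|^2 .
\]
We omit $\mu$ when it is uniform on $V$.
An inequality between these forms holds for all vector-valued maps once it holds for all real functions.
As in \cite{Boyd,Jaf}, the convergence rate of a design is the spectral gap of $\overline W$,
\begin{equation}\label{eq:gap}
\gamma=\min_{f\ \mathrm{nonconstant}}\frac{\En_p(f)}{2N\Var f}.
\end{equation}
Let $\gamma^*(G)$ be the largest gap of any design, and let $\gamma_k(G)$ be the largest gap of a design with at most $k$ randomizing agents.
Rescaling the weights in \eqref{eq:gap} gives
\begin{equation}\label{eq:tau}
\gamma^*(G)=\frac1{2N\tau(G)},\qquad
\tau(G)=\min\Big\{\sum\nolimits_e w_e:\ w\ge0,\ \Var\le\En_w\Big\}.
\end{equation}

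We use the standard dual form \cite{Sun,Goring}, with masses and lengths.
For a connected graph with edge lengths $\ell_e>0$ and a probability measure $\mu$ on its vertices,
\begin{equation}\label{eq:dual}
\min\Big\{\sum\nolimits_e w_e\ell_e^2:\ w\ge0,\ \Var_\mu\le\En_w\Big\}
=\max\big\{\Var_\mu F:\ \|F(x)-F(y)\|\le\ell_e\ \ \forall e=\{x,y\}\big\}.
\end{equation}
The two sides are dual semidefinite programs in $w$ and the Gram matrix of $F$.
They are equal because large weights are strictly feasible on functions modulo constants.
In particular, if $F$ changes by at most $A$ along every edge of $G$, then $\Var F\le A^2\tau(G)$.

Finally, suppose that each $F(x)$ is orthogonal to $F(y)$ for at least $N/2$ vertices $y$.
An orthogonal pair has squared distance $\|F(x)\|^2+\|F(y)\|^2$, so
\begin{equation}\label{eq:orth}
\Var F\ge\frac1{2N}\sum\nolimits_x\|F(x)\|^2 .
\end{equation}

\section{Quantum Gossip Algorithm}
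\label{sec:quantum}

Let each agent hold a qudit, all of the same dimension, which is at least two.
Activating the edge $e$ sends the joint state $\rho$ to $(\rho+U_e\rho U_e^\dagger)/2$, where $U_e$ swaps the two qudits.
The mean operator is
\[
\overline W_Q(\rho)=\rho-\frac12\sum\nolimits_e p_e\,(\rho-U_e\rho U_e^\dagger).
\]
Its gap is one minus its largest eigenvalue on the orthogonal complement of the permutation-invariant matrices.

By \cite{CLR}, in every nontrivial irreducible representation of $S_N$, all eigenvalues of $\sum p_{\{i,j\}}(1-(i\,j))$ are at least the second smallest eigenvalue of $L(p)$.
The matrices that equal a fixed nonzero traceless matrix at one site and the identity elsewhere span a copy of the permutation representation, where this bound is attained.
So the quantum gap equals \eqref{eq:gap} for every design, as observed in \cite{Jaf}.
Every statement below about the gap of a design therefore holds for both algorithms.

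\section{Optimization of the Convergence Rate}
\label{sec:opt}

For integers $0\le k\le N$ and $b\ge2$, put
\[
\Lambda=\ln\Big(2+\frac N{k+1}\Big),\qquad
\theta_2=\frac1{60},\qquad \theta_b=\frac{(\sqrt{b-1}-1)^2}{b}\quad(b\ge3).
\]
The following theorems are proved in Sections~\ref{sec:two}, \ref{sec:few} and \ref{sec:exp}, respectively.

\begin{theorem}\label{thm:two}
For every connected $G$ and every $b\ge2$, there is a design with gap at least $\theta_b\gamma^*(G)$ in which each agent calls a uniformly random entry of a fixed list of $b$ neighbors, repetitions allowed.
Its clock distribution is that of an optimal design.
\end{theorem}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold for every connected $G$ and every $0\le k\le N$.
\begin{enumerate}
\item[(a)] $G$ has a connected spanning subgraph $H$ with at most $N-1+k$ edges and $\gamma^*(H)\ge\gamma^*(G)/(C\Lambda^2)$.
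\item[(b)] There is a design with gap at least $\gamma^*(G)/(60C\Lambda^2)$ in which at most $k$ agents have two contacts and all others have one.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $G$ have maximum degree at most $\Delta$, where $\Delta\ge2$, and let the second smallest eigenvalue of its unweighted Laplacian be at least $\lambda>0$.
There is a constant $C'$, depending only on $\Delta$ and $\lambda$, such that every design that has at most $k$ randomizing agents, or activates at most $N-1+k$ edges, satisfies
\[
\gamma\le C'\,\gamma^*(G)/\Lambda^2 .
\]
If its clock distribution is uniform, it also satisfies $\gamma\le C'\,\frac{k+1}{N}\,\gamma^*(G)$.
\end{theorem}

Such graphs exist for every $N\ge2$ with absolute constants $\Delta$ and $\lambda$.
For large $N$ one can take a cubic expander \cite{HLW}, with one leaf attached if $N$ is odd.
Hence, uniformly in $N$ and $k$,
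\[
\max_{G\ \mathrm{connected},\ |V|=N}\ \frac{\gamma^*(G)}{\gamma_k(G)}=\Theta(\Lambda^2).
\]

\subsection{Optimization with Two Contacts per Agent}
\label{sec:two}

A real polynomial $\Psi(y_1,\dots,y_n)$ is \emph{stable} if it has no zero with all coordinates in the open upper half-plane.
A real point $y$ is \emph{above the roots} of $\Psi$ if $\Psi(y+t)>0$ for all $t\in[0,\infty)^n$.
Put $\Phi^i_\Psi=\partial_i\Psi/\Psi$.
We use the following known facts.
\begin{enumerate}
\item[(F1)] If the matrices $A_i$ are positive semidefinite with positive definite sum, then $\det(\sum_i y_iA_i)$ is stable.
The operator $1+\partial_j$ preserves stability.
Fixing variables at real values leaves a stable or zero polynomial.
See \cite{MSS2,Wagner}.
\item[(F2)] If $\xi_l$ are independent, finitely supported random vectors, then
\[
\mathbb E\det\Big(xI-\sum\nolimits_l\xi_l\xi_l^T\Big)
=\prod\nolimits_l(1-\partial_{z_l})\det\Big(xI+\sum\nolimits_l z_l\,\mathbb E\,\xi_l\xi_l^T\Big)\Big|_{z=0}.
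\]
This polynomial is real-rooted, and for some outcome the smallest eigenvalue of $\sum_l\xi_l\xi_l^T$ is at least its smallest root.
See \cite[Theorems~4.1 and 4.5]{MSS2} and \cite[Theorem~2.7]{MSS3}.
\item[(F3)] Call a univariate polynomial $f$ \emph{$\alpha$-good at $x$} if it has only real roots, is positive on $[x,\infty)$, and satisfies $f'(x)/f(x)\le1/\alpha$.
In that case $f+f'$ is $\alpha$-good at $x-\alpha/(1+\alpha)$.
This is \cite[Lemma~4.3]{MSS3} after the reflection $x\mapsto-x$.
\end{enumerate}

\subsubsection{Lower Barrier}

\begin{lemma}\label{lem:barrier}
Let $b\ge2$ and $0\le\eta<\alpha$, and suppose that
\begin{equation}\label{eq:delta}
\delta=\frac{(b-1)\alpha}{1+\alpha}+\eta\quad\text{satisfies}\quad \delta\Big(1+\frac1{\alpha-\eta}\Big)\le b .
\end{equation}
Let $y$ be above the roots of a stable polynomial $\Psi$, with $\Phi_\Psi^i(y)\le1/\alpha$ for all $i$.
Then, for every $j$, the point $y-\delta\mathbf e_j$ is above the roots of $\widehat\Psi=(1+\partial_j)^b\Psi$, and
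$\Phi^i_{\widehat\Psi}(y-\delta\mathbf e_j)\le\Phi^i_\Psi(y)$ for all $i$.
\end{lemma}

\begin{proof}
Write $J=1+d/dx$, and let $f$ be $\alpha$-good at $x$.
Every root $\zeta$ of $f$ has $x-\zeta\ge\alpha$, so $(x-\eta-\zeta)^{-1}\le\frac{\alpha}{\alpha-\eta}(x-\zeta)^{-1}$.
Thus an $\alpha$-good polynomial is $(\alpha-\eta)$-good after a move of $\eta$ to the left.
Applying (F3) $b-1$ times and then this remark, we find that $J^{b-1}f$ is $(\alpha-\eta)$-good at $x-\delta$.
Its derivative there is nonnegative, so \eqref{eq:delta} gives
\begin{equation}\label{eq:uni}
0<J^bf(x-\delta)\le\frac b\delta\,J^{b-1}f(x-\delta).
\end{equation}

Now let $f(x)$ and $f_i(x)$ be the values of $\Psi$ and $\partial_i\Psi$ at the point $y$ with $y_j$ replaced by $x$.
The polynomial $f$ has only real roots, by (F1).
We claim that
\begin{equation}\label{eq:pick}
\frac{f_i(x)}{f(x)}=c+\sum_{\zeta}\frac{c_\zeta}{x-\zeta},\qquad c,c_\zeta\ge0,
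\end{equation}
where $\zeta$ runs over the distinct roots of $f$.
This is clear for $i=j$.
Let $i\ne j$ and $\operatorname{Im}x>0$.
As a polynomial in its $i$-th variable, $\Psi$ then has no zero in the open upper half-plane, so $\operatorname{Im}(f_i(x)/f(x))\le0$.
A real rational function with this property has the form $c-ax+\sum_\zeta c_\zeta/(x-\zeta)$ with $a,c_\zeta\ge0$.
For real $x\ge y_j$ the point is above the roots of $\Psi$, so $f_i(x)/f(x)\ge0$.
This forces $a=0$ and $c\ge0$, and proves \eqref{eq:pick}.

The same argument applies at every point above the roots and to every pair of indices.
So in that region each $\Phi^i_\Psi$ is nonincreasing in each coordinate.
For every $t\ge0$, the restriction of $\Psi$ to the line through $y+t$ in direction $j$ is therefore $\alpha$-good at $y_j+t_j$.
By \eqref{eq:uni}, $\widehat\Psi(y+t-\delta\mathbf e_j)>0$, which is the first assertion.

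For the second, put $g_\zeta(x)=f(x)/(x-\zeta)$ and $x'=y_j-\delta$.
Each $g_\zeta$ is $\alpha$-good at $y_j$.
The product rule and \eqref{eq:uni} give
\[
J^bf(x')=(x'-\zeta)J^bg_\zeta(x')+bJ^{b-1}g_\zeta(x')\ge(y_j-\zeta)J^bg_\zeta(x').
\]
Since $f_i=cf+\sum_\zeta c_\zeta g_\zeta$, it follows that
\[
\Phi^i_{\widehat\Psi}(y-\delta\mathbf e_j)=\frac{J^bf_i(x')}{J^bf(x')}\le c+\sum_\zeta\frac{c_\zeta}{y_j-\zeta}=\Phi^i_\Psi(y).\qedhere
\]
\end{proof}

\subsubsection{Selection of the Contacts}

We allow edge costs, because they are needed in Section~\ref{sec:few}.

\begin{lemma}\label{lem:select}
Let $b\ge2$, and consider a connected graph on $n\ge2$ vertices with positive edge weights $w_e$ and positive costs $c_e$.
There are a splitting $w_{\{i,j\}}=a_{ij}+a_{ji}$ into nonnegative parts and, for each vertex $i$, a list of $b$ edges at $i$, with the following property.
Put $a_i=\sum_ja_{ij}c_{\{i,j\}}$, give each entry $e$ of the list of $i$ the weight $a_i/(bc_e)$, and let $w'_e$ be the total weight that $e$ receives.
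Then
\[
\sum\nolimits_ec_ew'_e=\sum\nolimits_ec_ew_e\qquad\text{and}\qquad \En_{w'}\ge\theta_b\,\En_w .
\]
\end{lemma}

\begin{proof}
The equality holds for any splitting and any lists.
For the inequality we work in $\mathbf 1^\perp$ and put $v_{ij}=L(w)^{-1/2}(\mathbf e_i-\mathbf e_j)$.
Then $R_{ij}=\|v_{ij}\|^2$ is the effective resistance between $i$ and $j$.

Draw a spanning tree with probability proportional to the product of its weights, and orient it towards a fixed root.
Let $\pi_{ij}$ be the probability that $j$ is the parent of $i$.
Kirchhoff's formula \cite[Chapter~4]{LP} states that $\pi_{ij}+\pi_{ji}=w_{\{i,j\}}R_{ij}$.
So $a_{ij}=\pi_{ij}/R_{ij}$ is a splitting, and $\sum_ja_{ij}R_{ij}\le1$ for every $i$.

Fill all list entries independently, choosing the edge $e=\{i,j\}$ for the list of $i$ with probability $a_{ij}c_e/a_i$.
Associate with this entry the vector $\sqrt{a_i/(bc_e)}\,v_{ij}$.
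If $a_i=0$, the list is arbitrary and its vectors are zero.
The outer products of all these vectors sum to $L(w)^{-1/2}L(w')L(w)^{-1/2}$.
The expected outer product for an entry of the list of $i$ is $A_i=b^{-1}\sum_ja_{ij}v_{ij}v_{ij}^T$, and
\[
\tr A_i\le1/b,\qquad b\sum\nolimits_iA_i=I .
\]
The polynomial $\Psi(y)=\det(\sum_iy_iA_i)$ is stable and homogeneous of degree $n-1$.
In (F2), the $b$ variables of one list enter only through their sum.
Hence the expected characteristic polynomial is
\begin{equation}\label{eq:char}
(-1)^{n-1}\Big[\prod\nolimits_i(1+\partial_i)^b\Psi\Big](-bx\mathbf 1).
\end{equation}

Let $\alpha,\eta,\delta$ be as in Lemma~\ref{lem:barrier}.
The point $\alpha\mathbf 1$ is above the roots of $\Psi$, and $\Phi^i_\Psi(\alpha\mathbf 1)=b\tr A_i/\alpha\le1/\alpha$.
Applying the lemma once in each coordinate shows that $(\alpha-\delta)\mathbf 1$ is above the roots of $\prod_i(1+\partial_i)^b\Psi$.
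So every root of \eqref{eq:char} exceeds $(\delta-\alpha)/b$.
By (F2), some choice of lists has $\En_{w'}\ge b^{-1}(\delta-\alpha)\En_w$.

For $b=2$ take $\alpha=1/4$ and $\eta=1/12$.
Then $\delta=17/60$, the condition in \eqref{eq:delta} reads $119/60\le2$, and $(\delta-\alpha)/2=1/60$.
For $b\ge3$ take $\alpha=\sqrt{b-1}-1$ and $\eta=0$.
The condition reads $b-1\le b$, and $\delta-\alpha=\alpha^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Apply Lemma~\ref{lem:select} with unit costs to the support of an optimal vector $p$, which is connected and spanning.
By \eqref{eq:split}, the splitting defines an optimal design with $P_i=a_i$.
Keeping these clocks and calling a uniform list entry activates $e$ with probability $w'_e$.
The claim follows from \eqref{eq:gap}.
\end{proof}

\subsection{Optimization with Few Randomizing Agents}
\label{sec:few}

Fix an integer $s$ with $2\le s\le\lfloor N/2\rfloor+1$, and put $m=\lceil\log_2s\rceil+1$.
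We construct a connected spanning subgraph $H$ with $\tau(H)=O(m^2)\tau(G)$ and $N-1+O(N/s^{1/4})$ edges.
To do so we move the problem to at most $N/s$ terminals, sparsify it there, and route the result back through $G$.
All implied constants in this subsection are absolute.
We write $d$ for the distance in $G$ and $B(x,r)$ for the closed ball.

\subsubsection{Terminals \& Stems}

Let $r_s(x)$ be the least integer $r$ with $|B(x,r)|\ge s$, so that $1\le r_s(x)\le s-1$.
Scan the vertices in order of nondecreasing $r_s$.
Make $x$ a \emph{terminal} if $B(x,r_s(x))$ is disjoint from the corresponding balls of all earlier terminals.
The set $T$ of terminals satisfies $|T|\le N/s$, and $d(x,T)\le2r_s(x)$ for every $x$.

Define the \emph{height} $h(x)=1+d(x,T)$.
It changes by at most one along an edge, and hence by at most a factor of two.
Since $h\le 2r_s+1\le3r_s$, we have
\begin{equation}\label{eq:small}
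h(x)<2s,\qquad |\{v:\ d(x,v)<h(x)/3\}|\le s-1\le N/2 .
\end{equation}

To break ties, give the $i$-th edge of $G$ the perturbed length $1+2^{-i}$.
Any two vertices $x,y$ are then joined by a unique path $[x,y]$ of least perturbed length, and it has $d(x,y)$ edges.
We call these paths \emph{canonical}.
Their subpaths are canonical, so two canonical paths that meet intersect in a single subpath.

Let $t(x)$ be the terminal nearest to $x$ in perturbed length, and call $Q(x)=[x,t(x)]$ the \emph{stem} of $x$.
The height drops by one at every step of a stem.
If $v$ lies on $Q(x)$, then $Q(v)$ is the part of $Q(x)$ from $v$ onwards.
Thus any union of stems is a forest.
The set of vertices with a given value of $t$ is called a \emph{cell}.

\subsubsection{Local Averaging}

Put $\sigma(x)=h(x)/1000$ and $U(x)=\{y:d(x,y)<\sigma(x)\}$.
Define vectors in $\mathbb R^V$ by
\[
\psi_x(y)=\max\{\sigma(x)-d(x,y),0\},\qquad \varphi_x=\psi_x^m/\|\psi_x^m\|,
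\]
where powers are taken entrywise.
The unit vector $\varphi_x$ is supported on $U(x)$, and $|U(x)|\le s$ by \eqref{eq:small}.

\begin{lemma}\label{lem:kernel}
For every edge $\{x,x'\}$ we have $\|\varphi_x-\varphi_{x'}\|\le17m/\sigma(x)$.
Moreover,
\begin{equation}\label{eq:height}
\frac1N\sum\nolimits_xh(x)^2=O(m^2)\,\tau(G).
\end{equation}
\end{lemma}

\begin{proof}
By H\"older's inequality, together with $\psi_x(x)=\sigma(x)$ and $s^{1/m}\le2$,
\[
\|\psi_x^{m-1}\|^2\le s^{1/m}\Big(\sum\nolimits_y\psi_x(y)^{2m}\Big)^{1-1/m}\le\frac{2\|\psi_x^m\|^2}{\sigma(x)^2}.
\]
The entries of $\psi_x$ and $\psi_{x'}$ differ by at most $2$, so
$\|\psi_x^m-\psi_{x'}^m\|\le2m(\|\psi_x^{m-1}\|+\|\psi_{x'}^{m-1}\|)$.
For nonzero vectors $u,v$, the distance between their normalizations is at most $2\|u-v\|/\max\{\|u\|,\|v\|\}$.
Since $\sigma(x')\ge\sigma(x)/2$, we obtain
\[
\|\varphi_x-\varphi_{x'}\|\le4\sqrt2\,m\Big(\frac1{\sigma(x)}+\frac1{\sigma(x')}\Big)\le\frac{17m}{\sigma(x)}.
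\]

It follows that $F(x)=\sigma(x)\varphi_x$ changes by at most $18m$ along each edge, so $\Var F\le(18m)^2\tau(G)$.
If $U(x)$ meets $U(y)$, then $d(x,y)<2\sigma(x)+d(x,y)/1000$, and hence $d(x,y)<h(x)/3$.
By \eqref{eq:small}, each $F(x)$ is therefore orthogonal to $F(y)$ for at least $N/2$ vertices $y$.
Now \eqref{eq:orth} gives \eqref{eq:height}.
\end{proof}

\subsubsection{Optimization over the Terminals}

Call two vertices $y,z$ \emph{close} if
\[
d(y,z)\le1+\min\{h(y),h(z)\}/200 .
\]
Define a graph $\Gamma$ on $T$ by joining distinct terminals $t,t'$ whenever some close pair $y,z$ has $t(y)=t$ and $t(z)=t'$.
The length $\ell_e$ of this edge $e$ is the minimum of $d(y,T)+d(y,z)+d(z,T)$ over these pairs.
Fix one minimizing pair, and call $[y,z]$ the \emph{connector} of $e$.
Adjacent vertices of $G$ are close, so $\Gamma$ is connected.
Let $\mu(t)>0$ be the fraction of vertices in the cell of $t$.

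\begin{lemma}\label{lem:terminal}
There are weights $\omega\ge0$, supported on at most $2|T|$ edges of $\Gamma$, such that
\[
\Var_\mu\le\En_\omega\qquad\text{and}\qquad\sum\nolimits_e\omega_e\ell_e^2=O(m^2)\,\tau(G).
\]
\end{lemma}

\begin{proof}
We may assume $|T|\ge2$.
Let $F$ be a map on $T$ that is feasible for the right side of \eqref{eq:dual} on $\Gamma$.

Consider an edge $\{x,x'\}$ of $G$ and a vertex $y\in U(x)\cup U(x')$, and put $h^*=\max\{h(x),h(x')\}$.
Then $d(x,y)\le1+h^*/1000$, and both $h(x)$ and $h(y)$ lie between $0.4h^*$ and $1.001h^*$.
So $x,y$ are close, and $d(x,T)+d(x,y)+d(y,T)\le2.003h^*\le5h(x)$.
Consequently
\begin{equation}\label{eq:osc}
\|F(t(y))-F(t(x))\|\le5h(x).
\end{equation}

Define $\widetilde F(x)=\sum_y\varphi_x(y)^2F(t(y))$ for $x\in V$.
The coefficients sum to one, so \eqref{eq:osc} gives $\|\widetilde F(x)-F(t(x))\|\le5h(x)$.
Along an edge $\{x,x'\}$, by \eqref{eq:osc}, Cauchy--Schwarz and Lemma~\ref{lem:kernel},
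\[
\|\widetilde F(x)-\widetilde F(x')\|\le5h(x)\sum\nolimits_y\big|\varphi_x(y)^2-\varphi_{x'}(y)^2\big|
\le10h(x)\|\varphi_x-\varphi_{x'}\|=O(m).
\]
Using \eqref{eq:height}, we conclude that
\[
\Var_\mu F=\Var(F\circ t)\le2\Var\widetilde F+\frac{50}N\sum\nolimits_xh(x)^2=O(m^2)\,\tau(G).
\]

By \eqref{eq:dual}, there are weights $w$ on $\Gamma$ with $\Var_\mu\le\En_w$ and $\sum_ew_e\ell_e^2=O(m^2)\tau(G)$.
Their support connects $T$, because $\mu$ is positive.
Apply Lemma~\ref{lem:select} to this support with $b=2$ and $c_e=\ell_e^2$, and take $\omega=60w'$.
\end{proof}

\subsubsection{Construction of the Subgraph}

From now on we consider only the connectors of edges with $\omega_e>0$.
There are at most $2N/s$ of them, and at most one for each pair of cells.
Let $|\mathcal P|$ be the number of edges of a connector $\mathcal P=[y,z]$.
We have $|\mathcal P|\le1+h(y)/200$, and $h(y)\le h(v)+|\mathcal P|$ for $v$ on $\mathcal P$.
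Therefore
\begin{equation}\label{eq:conn}
|\mathcal P|\le\frac{200+h(v)}{199}\le2h(v)\qquad\text{for every vertex $v$ of $\mathcal P$.}
\end{equation}

On each connector, mark one vertex in every cell that it meets, using the two endpoints for their own cells.
Let $Z$ be the forest formed by $T$ and the stems of all marked vertices.
Let $K$ be the union of $Z$ and the connectors.
It joins the ends of every edge $e$ with $\omega_e>0$ by a walk of length $\ell_e$.
In particular, $K$ is connected.
Finally, obtain $H$ from $K$ by adding every vertex $x\notin K$ together with the first edge of $Q(x)$.

\begin{lemma}\label{lem:route}
$H$ is a connected spanning subgraph of $G$, and $\tau(H)=O(m^2)\,\tau(G)$.
\end{lemma}

\begin{proof}
From any $x$, follow $Q(x)$ in $H$ to its first vertex $v$ in $K$.
If $v\in Z$, the rest of the stem lies in $H$.
Otherwise $v$ lies on a connector.
Walk along that connector to its marked vertex in the cell of $x$, and then down the stem of this vertex to $t(x)$.
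By \eqref{eq:conn}, these last two pieces have lengths at most $2h(v)$ and $3h(v)$.
In both cases $d_H(x,t(x))\le5h(x)$, and so $H$ is connected.

For every real function $f$ on $V$, Lemma~\ref{lem:terminal} gives
\[
\Var f\le2\sum_{e=\{t,t'\}}\omega_e\,(f(t)-f(t'))^2+\frac2N\sum_x\big(f(x)-f(t(x))\big)^2 .
\]
If $u,v$ are joined in $H$ by a path with $r$ edges, then $(f(u)-f(v))^2$ is at most $r$ times the sum of the squared differences along that path.
This bound is a form $\En_w$ on $H$ of total weight $r^2$.
Applying it to every term above, we get
\[
\tau(H)\le2\sum\nolimits_e\omega_e\ell_e^2+\frac{50}N\sum\nolimits_xh(x)^2=O(m^2)\,\tau(G).\qedhere
\]
\end{proof}

\subsubsection{Number of Edges}

A connector can have order $s$ edges, so adding up the lengths of the connectors is not enough.
However, \eqref{eq:small} forces the graph to be thin around a long connector, which leaves room for few other paths.

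\begin{lemma}\label{lem:count}
There is an absolute constant $C_1\ge1$ such that $H$ has at most $N-1+C_1N/s^{1/4}$ edges.
\end{lemma}

\begin{proof}
The \emph{cycle rank} of a graph is its number of edges, minus its number of vertices, plus its number of components.
It is zero for $Z$, and it is the same for $K$ and $H$.
Add the connectors to $Z$ one at a time.
It suffices to show that each raises the cycle rank by $O(s^{3/4})$.

Let $\mathcal P=[y,z]$ be added to the current graph $K'$, and put $D=h(y)$.
The rank rises by at most $|\mathcal P|\le1+D/200$.
So we may assume $D\ge\max\{200,s^{3/4}\}$, and then $\mathcal P\subseteq B(y,D/100)$.
The rise is also at most the number of components of $\mathcal P\cap K'$.
A canonical path meets $\mathcal P$ in at most one subpath.
It is therefore enough to cover the vertices of $\mathcal P\cap K'$ by $O(s^{3/4})$ canonical paths contained in $K'$.
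Since $\mathcal P$ contains no terminal, each of these vertices lies on an earlier connector or on the stem of a marked vertex.

\emph{Nearby cells.}
Let $M$ be the number of cells that meet $B(y,D/10)$.
A vertex of this ball has height at least $0.9D$.
The first $\lfloor D/10\rfloor+1$ vertices of its stem lie in its cell and in $B(y,D/5)$.
Cells are disjoint, so \eqref{eq:small} gives $M\le10s/D$.

\emph{Nearby connectors and marks.}
By \eqref{eq:conn}, a connector that meets $B(y,D/20)$ has at most $(200+1.05D)/199\le D/20$ edges, so it lies in $B(y,D/10)$.
There are thus at most $M^2$ such connectors, each with at most $M$ marks.
Hence at most $M^2$ connectors meet $\mathcal P$, and at most $M^3$ marked vertices lie in $B(y,D/20)$.

\emph{Stems from distant marks.}
The interval $[1.01D,1.03D]$ contains at least $D/100$ integers.
By \eqref{eq:small}, one of them, say $j$, is the height of at most $100s/D$ vertices of $B(y,D/20)$.
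Suppose that a vertex $v$ of $\mathcal P$ lies on the stem of a marked vertex $u\notin B(y,D/20)$.
Then $0.99D\le h(v)\le1.01D$ and $d(u,v)>0.04D$, so $h(u)=h(v)+d(u,v)>1.03D$.
Hence $Q(u)$ contains a vertex $u'$ of height $j$, and $v\in Q(u')\subseteq Z$.
Moreover $d(u',v)=j-h(v)\le0.04D$, so $u'\in B(y,D/20)$.
All such vertices $v$ are therefore covered by at most $100s/D$ stems contained in $Z$.

In total we have used at most $M^2+M^3+100s/D$ canonical paths.
Since $s^{3/4}\le D<2s$, this number is $O((s/D)^3)=O(s^{3/4})$.
\end{proof}

\subsubsection{Clock Distribution \& Transition Probabilities}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take
\[
s=\min\Big\{\big\lceil(2C_1N/(k+1))^4\big\rceil,\ \lfloor N/2\rfloor+1\Big\}.
\]
Then $s\ge2$ and $m=O(\Lambda)$.
If the first term is the minimum, Lemma~\ref{lem:count} bounds the cycle rank of $H$ by $(k+1)/2$, and so by $k$.
Otherwise $|T|=1$, there are no connectors, and $H$ is a tree.
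Part (a) now follows from Lemma~\ref{lem:route} and \eqref{eq:tau}.

For (b), apply Theorem~\ref{thm:two} to $H$ with $b=2$.
Let $p'$ be the resulting edge probabilities, and let $H'\subseteq H$ be their support, which is connected and spanning.
Directing each edge away from an agent that lists it gives an orientation of $H'$ with all out-degrees at most two.
Among such orientations, choose one with the least number $n_2$ of vertices of out-degree two.

If no out-degree is zero, then $n_2=|E(H')|-N\le k$.
Otherwise let $v$ have out-degree zero, and let $X$ be the set of vertices with a directed path to $v$, including $v$.
No vertex of $X$ has out-degree two, since reversing its path to $v$ would lower $n_2$.
Every edge that meets $X$ has its tail in $X$, so at most $|X|-1$ edges meet $X$.
In a connected graph this forces $X=V$, and then $n_2=0$.

In \eqref{eq:split}, assign all of $p'_e$ to the tail of $e$.
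This design has the required contacts, and its gap is at least $\gamma^*(H)/60$.
\end{proof}

\subsection{Limits on Expander Topologies}
\label{sec:exp}

We now prove Theorem~\ref{thm:lower}.
Uniform clocks with a uniform choice of neighbor give $p_e\ge2/(\Delta N)$ on every edge.
This design has gap at least $\lambda/(\Delta N)$, so
\begin{equation}\label{eq:expgap}
\gamma^*(G)\ge\lambda/(\Delta N).
\end{equation}
If $N/(k+1)\le\Delta^6$, both claims follow from $\gamma\le\gamma^*(G)$.
We therefore assume $N/(k+1)>\Delta^6$.

Let $H$ be the spanning subgraph of edges that the given design activates.
We may assume that it is connected, since otherwise $\gamma=0$.
Under either hypothesis it has at most $N+(\Delta-1)k$ edges.
Fix a spanning tree of $H$.
Let $S$ consist of a centroid of this tree and one endpoint of every edge of $H$ outside it.
Then
\[
|S|\le(\Delta-1)k+2\le\Delta(k+1)\le N/2,
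\]
and every component of $H-S$ has at most $N/2$ vertices.
Assign orthonormal vectors to these components.
Let $\chi(x)$ be the vector of the component containing $x$, with $\chi=0$ on $S$.

\subsubsection{Non-Uniform Clock Distribution}

The map $F(x)=d_H(x,S)\chi(x)$ changes by at most one along each edge of $H$, so $\En_p(F)\le1$.
Put
\[
r=\Big\lfloor\log_\Delta\frac N{2|S|}\Big\rfloor\ge\log_\Delta\frac N{k+1}-3\ge\frac12\log_\Delta\frac N{k+1}.
\]
At most $|S|\Delta^r\le N/2$ vertices are at distance less than $r$ from $S$.
By \eqref{eq:orth}, $\Var F\ge r^2/4$, and \eqref{eq:gap} gives $\gamma\le2/(Nr^2)$.
Together with \eqref{eq:expgap}, this proves the first claim.

\subsubsection{Uniform Clock Distribution}
\label{sec:uniform}

Here $p_e\le2/N$ on every edge.
Along the edges of $H$, the map $\chi$ changes only on those that meet $S$, and there by at most one.
So $\En_p(\chi)\le2\Delta|S|/N$, while $\Var\chi\ge1/4$ by \eqref{eq:orth}.
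Hence $\gamma\le4\Delta^2(k+1)/N^2$.
Together with \eqref{eq:expgap}, this completes the proof of Theorem~\ref{thm:lower}.\qed

\medskip
The same map shows why Theorem~\ref{thm:main} is out of reach of spectral approximation.
Suppose that $w$ is supported on $H$ and $L_G\preceq L(w)\preceq\kappa L_G$, where $L_G$ is the unweighted Laplacian.
All weighted degrees are then at most $\kappa\Delta$, so $\lambda N/4\le\En_w(\chi)\le\kappa\Delta|S|$.
Thus $\kappa=\Omega(N/(k+1))$.

\section{Conclusion}
\label{sec:conclusion}

We have determined how far a non-uniform clock distribution can replace the random choice of partner in classical and quantum gossip.
With at most $k$ randomizing agents, the worst-case loss in the spectral gap of the mean operator has order $\log^2(2+N/(k+1))$, and each of those agents needs only two contacts.
With uniform clocks the worst-case loss is at least of order $N/(k+1)$.
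Two contacts for every agent always retain $1/60$ of the optimal gap.

These are existence results, and we have not addressed the efficient or distributed computation of the designs.
The constant that our proof gives in Theorem~\ref{thm:main} is large.
Its best value, and the best constant in place of $60$, remain to be found.

\end{document}
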